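# Memory in Quantum Next Generation Reservoir Computing: A Nearly Tight Query–Memory Tradeoff for Nonlinear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum next generation reservoir computing (QNG-RC) predicts a quantum state by applying a weight matrix $W$ to tensor powers of an input state. With amplitude amplification, a prediction of unit norm takes about $\|W\|$ queries to the input. We determine how far this number can be reduced. For a known readout of fixed degree $p$, with Taylor coefficients bounded by $K_1\le\dots\le K_p$, the worst-case number of input queries with $S$ qubits of memory is
$$\max_j\big(K_j^{2/(j+1)}+K_jS^{-(j-1)/2}\big),$$
up to factors polynomial in the number $d$ of input qubits. This holds at constant error, once $K_1$, $d/\log K_p$ and $S/d$ exceed a constant. In particular, quadratic readouts with bounded Jacobian cost about $\|W\|^{2/3}+\|W\|/\sqrt S$. The lower bound applies to arbitrary algorithms, with classical bits counted as memory. Its quadratic case already holds for forecasting a family of diagonal, nonlocal Hamiltonians, even with coherent access to the entire recorded trajectory.

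## I. Motivation and Introduction

Many learning algorithms evaluate a polynomial of their input. When the input is an unknown quantum state, the usual method is to take several copies, apply a linear map, and postselect or amplify [3–5]. Sornsaeng, Dangniam and Chotibut [1] use this method to forecast quantum dynamics with a circuit only a few data registers wide.

We show that their number of input queries is essentially optimal for circuits of that width, that wider circuits can do polynomially better, and what the exchange rate is. We first recall their algorithm, then describe the tradeoff and the obstacle to proving it.

**QNG-RC.** Next generation reservoir computing [2] collects a few recent states of a time series into a vector $o_k$ and forms the feature vector $x_k=o_k\oplus o_k^{\otimes p}$. A matrix $W$ is trained so that $Wx_k$ approximates a later state $s_{k+\tau}$. Taking $\tau$ large is called *skipping ahead* in Ref. [1].

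The quantum prediction phase prepares $x_k$ from an oracle, applies a block encoding of $W$, and amplifies the result. It uses about $\|W\|/\|Wx_k\|$ rounds, a quantity bounded in Ref. [1] by a condition number $\kappa_W$. Every round calls both the block encoding and the input oracle. Ref. [1] counts these two costs separately, and we study the second.

**The cost of nonlinearity.** A large norm of $W$ can have two causes. The prediction may be very sensitive to the input, in which case many queries are clearly needed. Alternatively, the norm may only compensate for the small amplitudes of a tensor product. For example, $v\mapsto\sqrt D\,(v_j^2)_j$ has a weight matrix of norm $\sqrt D$. Yet its Jacobian has norm 2 at every $D$-dimensional unit vector whose entries have equal modulus.

The second kind of cost can be traded for memory. For a quadratic readout with Jacobian bound $K_1$ and weight norm $K_2$, our results give the worst-case query complexity
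$$K_1+K_2^{2/3}+K_2/\sqrt S,$$
under the conditions and up to the factors stated in Corollary 4.

**Challenges in bounding the memory.** An algorithm may receive many copies of the input, entangle them, and discard most of its qubits. It is then unclear how many copies it still holds in any useful sense. We avoid this question by studying the remainder of the computation after each query. It defines a random operator on the $2^S$-dimensional memory. Even moments of this operator involve no discarded registers, and they have a conjugation symmetry that allows us to estimate them.

**Related works.** The closest algorithm is due to Bhateja, Esmaili and Mantri [6]. They prepare the entrywise product of two suitable $D$-dimensional states with $n+O(\sqrt{D/n})$ queries by storing $n$ copies of one state. They also prove tight query bounds for a sampling task. Thus the use of stored copies, and the exponent $1/3$ for this product, are not new. Our contributions are an algorithm for every polynomial readout and a lower bound that matches it at every memory size and fixed degree.

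Storing data to accelerate search goes back to Refs. [7,8], and our division of costs follows Ref. [9]. The exponents $2/(j+1)$ correspond to those of $j$-sum [10,11], which also suggests one of our hard instances.

Memory lower bounds are known for finding many collisions [12] and for nested collisions [15]. For a single collision of a classical function with range size $N$, the conjectured tradeoff for $Q$ queries is $Q^2S=\widetilde\Omega(N)$. Magniez and Zur [13] obtain a tight tradeoff under a symmetry assumption on the algorithm, and Ref. [14] proves $Q^{5/2}S=\Omega(N)$ in general. Our nearly tight bound needs no symmetry assumption. It concerns state oracles and quantum outputs, and it does not settle that conjecture.

The proof uses Kretschmer's reflection oracle [16], Fourier bookkeeping in the manner of Zhandry [11], and a tail recurrence like that of Ref. [12]. The use of high moments to absorb a memory dimension is related to Refs. [17,18].

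## II. Method and Results

Throughout, the degree $p$ is fixed, constants may depend on it, and logarithms are in base 2.

**Input and target assumptions.** A $d$-qubit state $u$ is given by a unitary $\mathcal O$ with $\mathcal O|0\rangle=u$. A *query* is a call to $\mathcal O$ or $\mathcal O^\dagger$, possibly controlled. An algorithm must work for every such unitary.

For a matrix $W$ on $pd$ qubits, put $F(v)=Wv^{\otimes p}$ and expand
$$F(u+h)=F(u)+\sum_{j=1}^pF_j\,h^{\otimes j}.$$
Here $F_j$ is a linear map on symmetric $j$-fold tensors. Thus $F_1$ is the Jacobian and $F_p$ is the restriction of $W$ to the symmetric subspace.

**Definition 1.** *Let $1\le K_1\le\dots\le K_p$ be given. In the readout problem, we are promised that*
$$\tfrac12\le\|F(u)\|\le2,\qquad \|F_j\|\le K_j\quad(1\le j\le p).$$
*The task is to output a state within trace distance $\delta$ of $F(u)/\|F(u)\|$.*

This includes the QNG-RC map $G(o)=W_1o+W_po^{\otimes p}$. Add a basis vector $|*\rangle$, write $v=v_*|*\rangle+v'$, and set
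$$u=\frac{|*\rangle+o}{\sqrt2},\qquad F(v)=(\sqrt2\,v_*)^p\,G(v'/v_*).\tag{1}$$
Then $F$ is a homogeneous polynomial and $F(u)=G(o)$. By the chain rule, $\|F_j\|$ is at most a constant times the largest norm of a derivative of $G$ at $o$ of order $0,\dots,j$.

An algorithm with *memory $S$* alternates queries with arbitrary quantum channels on $S$ qubits, and produces its output by a final channel. The query registers and all retained classical bits count toward $S$. The channels may depend on the step number and may measure or discard qubits.

**Prediction phase.** A block encoding $U_W$ with normalization $\kappa$ is a unitary whose upper-left block is $W/\kappa$. Our algorithm prepares $n$ copies of $u$ once. It then alternates a test that depends only on $W$ with a test that the stored copies are undisturbed. The second test takes only about $\sqrt n$ queries.

**Theorem 2.** *Suppose that $W$ has a block encoding $U_W$ with normalization $\kappa\ge1$. Let $n\ge p$ be an integer, $0<\delta\le1/4$ and $\ell=\log(2\kappa/\delta)$. The readout problem can be solved with*
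$$O\Big(n+\ell^3\Big(\sqrt n+\sum_{j=1}^p\frac{K_j}{n^{(j-1)/2}}\Big)\Big)$$
*queries and $O(\kappa\ell^3)$ controlled calls to $U_W^{\pm1}$. The algorithm uses $O(n(d+\log n)+\ell)$ qubits besides the ancillas of $U_W$.*

For $p=2$, taking $n$ of order $\kappa^{2/3}$ reduces the input queries from $O(\kappa)$ to $O((K_1+\kappa^{2/3})\ell^3)$. The number of calls to $U_W$ is the same as in amplitude amplification, up to logarithms. Any training queries made inside $U_W$ are therefore not reduced. The proof is in Sec. S1.

**Lower bound.** Each order of the Taylor expansion imposes its own cost, even if $W$ is known and free to use.

**Theorem 3.** *There are constants $c,C>0$ with the following property. Let $C\le K_1\le\dots\le K_p$, $d\ge C\log K_p$ and $1\le j\le p$. There is a fixed $W$ with $\|W\|\le K_j$ such that every algorithm with memory $S$ that solves its readout problem with $\delta=1/4$ makes at least*
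$$c\Big(K_j^{2/(j+1)}+\frac{K_j}{(S\log K_j)^{(j-1)/2}}\Big)$$
*queries.*

The proof is in Secs. S2 and S3. Together, the two theorems determine the tradeoff.

**Corollary 4.** *Let $K_1\ge C$, $d\ge C\log K_p$ and $S\ge Cd$, for a sufficiently large constant $C$. For $\delta=1/4$, the worst-case query complexity over known matrices $W$ is*
$$\max_{1\le j\le p}\Big(K_j^{2/(j+1)}+\frac{K_j}{S^{(j-1)/2}}\Big)$$
*up to factors polynomial in $d$.*

*Proof.* The lower bound is Theorem 3. For the upper bound, set $W$ to zero on the orthogonal complement of the symmetric subspace. It then has a one-ancilla block encoding with $\kappa=K_p$, so $\ell=O(d)$. Apply Theorem 2 with $n\ge p$ of order $\min\{\max_jK_j^{2/(j+1)},\,S/d\}$, choosing the constant so that the circuit fits in $S$ qubits. ∎

When $S$ is polynomial in $d$, the complexity is $K_p$ up to such factors. This is the cost of amplitude amplification, as used in Ref. [1].

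**Forecasting quantum dynamics.** One might hope that readouts describing Schrödinger evolution are easier, or that a long history offers another route to the answer. Neither hope holds in general. The next theorem grants the oracle $|k\rangle|0\rangle\mapsto|k\rangle|\tilde s_k\rangle$ for all $0\le k\le T$, with its inverse and controlled versions. It therefore covers training and prediction queries together.

**Theorem 5.** *There is a constant $C$ with the following property. Let $D\ge C$, $0<\theta\le1$ and $C\theta^{-1}\log(D/\theta)\le\tau\le T$. There is a family of trajectories $\tilde s_k=e^{-iHk\Delta t}\tilde s_0$ on $\log D+O(1)$ qubits, with $H$ diagonal and $\|H\|\Delta t\le\theta$, such that:*

1. *One map $G(v)=W_1v+W_2v^{\otimes2}$ satisfies $G(\tilde s_k)=\tilde s_{k+\tau}$ for every trajectory and every $k$. It has $\|W_1\|=1$ and $\|W_2\|=\sqrt{2D}$, and its Jacobian has norm at most 2 along the trajectories.*
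2. *Every algorithm with memory $S$ that outputs $\tilde s_{T+\tau}$ within trace distance $1/4$ for the whole family makes*
$$\Omega\big(D^{1/3}+\sqrt{D/(S\log D)}\big)$$
*queries.*

Given $G$, Theorem 2 and Eq. (1) attain this bound up to powers of $\log D$ whenever $S\ge C\log(DT)$. The proof of Theorem 5 is in Sec. S4.

## III. Conclusion and Outlooks

The worst-case input cost of a polynomial readout of fixed degree is determined, up to factors polynomial in the number of input qubits, by its Taylor coefficients and the available memory. The Jacobian imposes a cost that memory cannot reduce. Higher orders can be made cheaper by storing copies of the input, and no other use of memory is substantially better in the worst case. The quadratic tradeoff already occurs in exact skip-ahead prediction of unitary dynamics.

Two questions remain open. Our hard Hamiltonians have exponentially many independent energies, so the bound does not address local Hamiltonians. We also charge equally for classical and quantum memory, and we do not know whether a large classical record can replace the stored copies.

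# Supplementary Material

## S1. Prediction from stored copies

A *test* for a projector $\Pi$ is the gate $\Pi\otimes X+(I-\Pi)\otimes I$, which records the outcome in a flag qubit. We use two standard consequences of singular value transformation.

**Lemma S1** (Threshold projectors and fixed-point amplification [19, Theorems 31 and 27]).

(a) *Suppose that $A$ has a block encoding with normalization $\alpha$ and no singular value in $(0,\gamma)$. The test for $\ker A$ can be implemented to error $\epsilon$, with ancillas restored, using $O((\alpha/\gamma)\log(1/\epsilon))$ calls and $O(1)$ further qubits.*

(b) *Let $U$ be unitary and $\psi$ a unit vector with $\|\Pi U\psi\|\ge\beta$. One copy of $\psi$ can be converted to $\Pi U\psi/\|\Pi U\psi\|$ with error $\epsilon$. This takes one further qubit and $O(\beta^{-1}\log(1/\epsilon))$ uses of $U^{\pm1}$ and of the tests for $\Pi$ and $|\psi\rangle\langle\psi|$.*

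Let $\mathcal H$ be the $d$-qubit space and let $\Pi_{\rm sym}$ project onto the symmetric subspace of $\mathcal H^{\otimes n}$. Put
$$\Lambda^2=1+\sum_{j=1}^p\frac{K_j^2}{\binom nj},\qquad B=\Lambda^{-1}(W\otimes I)\Pi_{\rm sym}.$$
We use two projectors on $\mathcal H^{\otimes n}\oplus\mathcal H^{\otimes n}$. The first, $\Gamma$, projects onto the graph $\{\phi\oplus B\phi\}$. The second is $P=P_0\oplus P_1$, where
$$P_0=|u\rangle\langle u|^{\otimes n},\qquad P_1=I^{\otimes p}\otimes|u\rangle\langle u|^{\otimes(n-p)}.$$
Both fix the vector
$$g=u^{\otimes n}\oplus\big(\Lambda^{-1}F(u)\otimes u^{\otimes(n-p)}\big).$$

**Lemma S2.** *For every $m\ge1$,*
$$\big\|(P\Gamma)^m-gg^\dagger/\|g\|^2\big\|\le2^{-m/2}.$$

*Proof.* Let $\phi\perp u^{\otimes n}$. Decompose by the number of registers orthogonal to $u$:
$$\Pi_{\rm sym}\phi=\sum_{j=1}^n\binom nj^{-1/2}\sum_{|J|=j}\chi_j^{(J)}\otimes u^{\otimes J^c}.$$
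Here $\chi_j$ is a symmetric tensor over $u^\perp$, placed in the registers $J$, and $\sum_j\|\chi_j\|^2\le\|\phi\|^2$.

The projector $P_1$ commutes with $W\otimes I$ and removes every term with $J\not\subseteq\{1,\dots,p\}$. Hence
$$P_1B\phi=\Lambda^{-1}\sum_{j=1}^p\binom nj^{-1/2}F_j\chi_j\otimes u^{\otimes(n-p)}.$$
Cauchy–Schwarz gives $\|P_1B\phi\|\le\|\phi\|$. For $\gamma=\phi\oplus B\phi$, it follows that
$$\|P\gamma\|\le\|\phi\|\le\|(I-P)\gamma\|.$$

Any vector $v\perp g$ in the graph can be written as $v=cg+\gamma$, with $\gamma$ of this form. Then $\|v\|\le\|\gamma\|$, and
$$\|(I-P)v\|^2=\|(I-P)\gamma\|^2\ge\|\gamma\|^2/2\ge\|v\|^2/2.$$
Both projectors preserve $g^\perp$, so $P\Gamma$ has norm at most $2^{-1/2}$ on that subspace. ∎

### Proof of Theorem 2

Since $\|F_j\|\le\binom pj\kappa$, we may replace $K_j$ by $\min\{K_j,2^p\kappa\}$. Then $\Lambda=O(\kappa)$.

The graph of $B$ is the kernel of the row block $(B,\,-I)$, whose nonzero singular values are at least 1. As an average of permutations, $\Pi_{\rm sym}$ has a block encoding with normalization 1 and $O(n\log n)$ ancillas. By Lemma S1(a), the test for $\Gamma$ takes $O((1+\kappa/\Lambda)\log(1/\epsilon))$ calls to $U_W$ and no queries.

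The range of $P_0$ is the kernel of
$$A=n^{-1/2}\sum_{i=1}^n|i\rangle\otimes(I-|u\rangle\langle u|)_i.$$
This operator has a two-query block encoding with normalization 1, and the eigenvalues of $A^\dagger A$ are multiples of $1/n$. The same construction applies to $P_1$. The tests for $P$ and for $u^{\otimes n}\oplus0$ therefore take $O(\sqrt n\log(1/\epsilon))$ queries.

Prepare $u^{\otimes n}\oplus0$ with $n$ queries. Apply the tests for $\Gamma$ and $P$ alternately, $m$ times each, with fresh flags. By Lemma S2, the branch in which all tests accept is within $2^{-m/2}$ of $g/\|g\|^2$.

The second summand of $g/\|g\|^2$ is proportional to $F(u)\otimes u^{\otimes(n-p)}$. With $f=\|F(u)\|/\Lambda$, its norm is
$$\frac f{1+f^2}\ge\frac1{10\Lambda}.$$
Take $m=O(\ell)$ so that $2^{-m/2}\le\delta/(100\Lambda)$. Amplify the second summand of the accepting branch by Lemma S1(b), with error $\delta/4$, and output its first $p$ registers.

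There are $O(\Lambda\ell^2)$ tests in total. Their accumulated error is at most $\delta/4$ for a choice of $\epsilon$ with $\log(1/\epsilon)=O(\ell)$. The cost is $n+O(\Lambda\sqrt n\,\ell^3)$ queries and $O(\kappa\ell^3)$ calls to $U_W$. The inequality $\binom nj\ge(n/j)^j$ gives the stated query bound. The data registers, permutation ancillas and flags give the stated memory. ∎

## S2. A fidelity bound for algorithms with bounded memory

### A. The random instances

Let $D\ge2$ and divide $L=qD$ indices into $q$ blocks of size $D$. Let $\omega$ be a real trigonometric polynomial of degree at most $b$ with mean square 1. Draw $z_1,\dots,z_L$ independently from the unit circle, with density $\omega^2$ relative to the uniform measure. Define
$$s_k=L^{-1/2}\sum_{j=1}^Lz_j^k|j\rangle,\qquad w_k=|0\rangle-s_k,\qquad V_k=I-w_kw_k^\dagger.$$
The reflection $V_k$ exchanges $|0\rangle$ and $s_k$ and fixes any unused basis vectors. A query is
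$$O=\sum_x|x\rangle\langle x|\otimes V_{k(x)},$$
where $x$ runs over a basis of the rest of the memory. The fixed function $k(x)$ takes values in $\{0,\dots,T\}\cup\{\mathrm{off}\}$, with $V_{\rm off}=I$. This includes controlled and inverse queries.

Let $\mathcal A$ be a set of $D^r$ tuples $a=(a_1,\dots,a_q)$, each having one index from every block. With $z_a=\prod_iz_{a_i}$, the target is
$$y=D^{-r/2}\sum_{a\in\mathcal A}z_a^t|a\rangle.$$
We treat two cases together.

* **Forecast.** Here $q=r=1$, all indices belong to $\mathcal A$, and $t>T+2b$. Thus $y=s_t$.
* **Sum.** Here $q\ge2$, $r=q-1$, $T=t=1$, $b=0$ and $\omega=1$. Each block is identified with $\mathbb Z_D$, and $\mathcal A$ consists of the tuples with sum zero.

In both cases, any $r$ positions range freely over their blocks and determine the tuple.

**Proposition S3.** *In either case, the output $\rho(z)$ of an algorithm with memory $S$ and $Q\ge1$ queries satisfies*
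$$\mathbb E\,\langle y|\rho(z)|y\rangle\le C_q\,\frac{Q^2}{D}\,\min\{Q,\,S\log D\}^r,$$
*where $C_q$ depends only on $q$.*

### B. Expansion of the output

Let $w_k^a$ be $w_k$ with the coordinates $a_1,\dots,a_q$ set to zero. Define $O^a$ by using $w_k^a$ in place of $w_k$. Since $\|w_k^a\|^2\le2$, the operator $O^a$ is a Hermitian contraction. It does not depend on $z_{a_1},\dots,z_{a_q}$. Put
$$E_j=\sum_{x:\,k(x)\ne\mathrm{off}}|x\rangle\langle x|\otimes z_j^{k(x)}|j\rangle\langle0|.$$
For each $k$ we have $\langle0|w\rangle=\langle0|w^a\rangle=1$ and
$$w^aw^{a\dagger}-ww^\dagger=(w^a-w)w^\dagger+w^a(w^a-w)^\dagger.$$
Therefore
$$O-O^a=L^{-1/2}\sum_{c=1}^q\big[E_{a_c}(I-O)+(I-O^a)E_{a_c}^\dagger\big].\tag{S1}$$
In particular, $\|O-O^a\|\le4q/\sqrt L$.

Purify the algorithm as $\psi_i=U_iO\psi_{i-1}$, with $\psi_0$ independent of $z$. Each isometry $U_i$ acts on the memory and creates an environment register that is never used again. The last one produces the output. Let
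$$G_i^a=U_QO^aU_{Q-1}\cdots O^aU_i,\qquad \psi_Q^a=G_1^aO^a\psi_0.$$
Telescoping gives
$$\psi_Q=\psi_Q^a+\sum_{i=1}^QG_i^a(O-O^a)\psi_{i-1}.$$
Apply $D^{-r/2}\bar z_a^{\,t}\langle a|$ to the output register, sum over $a$, and insert Eq. (S1). We obtain
$$\langle y|\psi_Q=\chi+L^{-1/2}\sum_{4qQ\text{ terms}}\pm Z\psi',\qquad \chi=D^{-r/2}\sum_a\bar z_a^{\,t}\langle a|\psi_Q^a.\tag{S2}$$
In each term, $\psi'$ is $\psi_{i-1}$ or $O\psi_{i-1}$, and is a unit vector for every $z$. The operator $Z$ has the form
$$Z=D^{-r/2}\sum_aR_a,\qquad R_a=\bar z_a^{\,t}\langle a|G_i^aB_a.$$
Here $B_a$ is $E_{a_c}$, $E_{a_c}^\dagger$ or $O^aE_{a_c}^\dagger$, with the same choice and the same $i,c$ for all $a$.

We will use three properties.

* **(i)** The domain of $Z(z)$ is the $2^S$-dimensional memory. In Eq. (S2), it acts as the identity on earlier environments.
* **(ii)** Each $R_a$ is a product of at most $Q$ factors $O^a$ and of contractions depending only on $z_{a_1},\dots,z_{a_q}$. In particular, $\|Z(z)\|\le D^{r/2}$.
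* **(iii)** There is a set $\mathcal I$ of $r$ positions, independent of $a$, such that $R_a$ contains only powers below $-2b$ of $z_{a_l}$ for each $l\in\mathcal I$.

For (iii), the powers in the forecast case are at most $T-t<-2b$. In the sum case, take all positions except $c$, where the power is exactly $-1$.

### C. Fourier estimates

Represent a vector- or matrix-valued function $f$ by the coefficients in
$$f(z)\prod_j\omega(z_j)=\sum_{\nu\in\mathbb Z^L}f_\nu z^\nu.$$
Then $\|f\|_2^2:=\sum_\nu\|f_\nu\|_{\rm HS}^2=\mathbb E\|f(z)\|_{\rm HS}^2$, where HS denotes the Hilbert–Schmidt norm. We work in the Hilbert space of all square-summable coefficient sequences. Multiplication by $z_j$ raises $\nu_j$ by one, and pointwise contractions act as contractions.

Define
$$N_+(\nu)=\#\{j:\nu_j>b\},\qquad N_-(\nu)=\#\{j:\nu_j<-b\}.$$
Constant functions are supported on $N_+=N_-=0$. We write $[\,\cdot\,]$ for the projector onto the coefficients satisfying a condition.

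**Lemma S4** (Negative exponents are rare). *Let $f$ be obtained from a constant unit vector by at most $g$ operators of the form $O^a$, interleaved with contractions that depend only on the coordinates in a set $J$. For every integer $m\ge1$,*
$$\big\|[N_-\ge m+|J|]f\big\|_2^2\le\frac{(2g^2/L)^m}{m!}.$$

*Proof.* Let $N'$ count the indices $j\notin J$ with $\nu_j<-b$, and put $\Pi_m=[N'\ge m]$. The interleaved contractions commute with $\Pi_m$.

Each active block of $O^a$ is $I-ww^\dagger$, where $w=|0\rangle-A$ and $A=L^{-1/2}\sum_{j\notin a}z_j^k|j\rangle$. Since $k\ge0$, multiplication by $w$ lowers no exponent, and each term of $w^\dagger$ lowers at most one. Thus $O^a$ increases $N'$ by at most one. On this block,
$$\Pi_mO^a(I-\Pi_m)=\Pi_m\,w\,\Pi_mA^\dagger(I-\Pi_m).$$

If $N'(\nu)\ge m$, there are at most $m$ indices $j$ for which raising $\nu_j$ can make $N'<m$. Hence, for any $\phi$,
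$$\|(I-\Pi_m)A\Pi_m\phi\|_2^2=\frac1L\sum_{j\notin a}\|(I-\Pi_m)z_j^k\Pi_m\phi\|_2^2\le\frac mL\|\phi\|_2^2.$$
Taking adjoints and using $\|w\|\le\sqrt2$ gives $\|\Pi_mO^a(I-\Pi_m)\|\le\sqrt{2m/L}$.

Let $\epsilon_m$ be the norm of the $\Pi_m$ component. One query replaces it by at most $\epsilon_m+\sqrt{2m/L}\,\epsilon_{m-1}$. Initially $\epsilon_m=0$ for $m\ge1$, and always $\epsilon_0\le1$. Induction gives
$$\epsilon_m\le\binom gm\sqrt{m!}\,(2/L)^{m/2},$$
which implies the claim. ∎

**Lemma S5** (Restricted norm). *Every operator $Z$ in Eq. (S2) satisfies*
$$\big\|[N_-\le m]\,Z\,[N_+\le m]\big\|\le(4m)^{r/2}.$$

*Proof.* Let $\psi$ and $\phi$ be unit vectors supported on $N_+\le m$ and $N_-\le m$, respectively. For each $a$, split $\psi$ according to the set $\mathcal J\subseteq\mathcal I$ of positions $l$ with $\nu_{a_l}>b$. By (iii), applying $R_a$ makes $\nu_{a_l}<-b$ at every other position of $\mathcal I$. Since $R_a$ is a contraction,
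$$|\langle\phi,R_a\psi\rangle|\le\sum_{\mathcal J\subseteq\mathcal I}\big\|[\nu_{a_l}>b\ \ \forall l\in\mathcal J]\psi\big\|_2\,\big\|[\nu_{a_l}<-b\ \ \forall l\in\mathcal I\setminus\mathcal J]\phi\big\|_2.$$

Fix $\mathcal J$. The squares of the first factor, summed over $(a_l)_{l\in\mathcal J}$, total at most $m^{|\mathcal J|}$. The squares of the second, summed over the remaining positions of $\mathcal I$, total at most $m^{r-|\mathcal J|}$. These two groups of positions vary independently.

Cauchy–Schwarz therefore bounds the sum of the products over all $D^r$ tuples by $D^{r/2}m^{r/2}$. Sum over the $2^r$ choices of $\mathcal J$ and divide by $D^{r/2}$. ∎

Lemma S4 controls only negative exponents. Positive exponents can be numerous, since each prepared copy may add one. For a Hermitian matrix function, however, the two counts have the same distribution. The next lemma uses this symmetry.

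**Lemma S6** (Norm on a bounded memory). *If $8eSQ^2\le L$, the operator norm of $Z(z)$ satisfies*
$$\mathbb E\|Z(z)\|^2\le C_q(S\log D)^r.$$

*Proof.* Put $Y_0=I$. Let $Y_{i+1}=ZY_i$ for even $i$ and $Y_{i+1}=Z^\dagger Y_i$ for odd $i$. Set
$$m=\lceil3rS\log D\rceil,\qquad P_\pm=[N_\pm\le m+qS],\qquad \eta=2^{S/2}D^{rS/2}2^{-m}.$$
These choices give $2D^{r/2}\eta\le1$.

For $i\le S$, expand $Y_i$ as $D^{-ri/2}$ times a sum of $D^{ri}$ products. By (ii), each product has at most $SQ$ factors of the form $O^a$, and its other factors depend on at most $qS$ coordinates. By (i), it has $2^S$ columns. Apply Lemma S4 to each column. Since $m\ge S$,
$$\frac{(2S^2Q^2/L)^m}{m!}\le\Big(\frac{2eSQ^2}L\Big)^m\le4^{-m}.$$
The triangle inequality now gives
$$\|(I-P_-)Y_i\|_2\le\eta.\tag{S3}$$

For even $i$, the matrix $Y_i(z)=(Z^\dagger Z)^{i/2}$ is Hermitian. Since $\omega$ is real, its coefficient at $-\nu$ is the adjoint of its coefficient at $\nu$. Also $N_+(\nu)=N_-(-\nu)$. Therefore
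$$\|(I-P_+)Y_i\|_2\le\eta\qquad(i\text{ even}).\tag{S4}$$

Let $\beta=(4(m+qS))^{r/2}$. For even $i<S$, Lemma S5 and Eqs. (S3) and (S4) give
$$\|Y_{i+1}\|_2\le\eta+\|P_-ZP_+\|\,\|Y_i\|_2+D^{r/2}\eta\le\beta\|Y_i\|_2+1.$$
For odd $i$, the same estimate holds with $P_+Z^\dagger P_-$, using Eq. (S3) for $Y_i$ and Eq. (S4) for $Y_{i+1}$.

It follows that $\|Y_S\|_2\le2^{S/2}(\beta+1)^S$. By Jensen's inequality,
$$\big(\mathbb E\|Z\|^2\big)^S\le\mathbb E\operatorname{tr}\big[(Z^\dagger Z)^S\big]=\|Y_S\|_2^2\le2^S(\beta+1)^{2S}.$$
Taking the $S$th root proves the lemma. ∎

### D. Proof of Proposition S3

We may assume $Q^2\le D$, since the claim is otherwise trivial. The mean fidelity is $\|\langle y|\psi_Q\|_2^2$, and we estimate the terms of Eq. (S2).

*The term $\chi$.* Put $\xi_a=\langle a|\psi_Q^a$. This function does not depend on the coordinates in $a$. Since $t>2b$, multiplication by $\bar z_a^{\,t}$ puts all $q$ of those exponents below $-b$ and increases $N_-$ by exactly $q$.

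At most $N_-(\nu)^r$ tuples can therefore contribute to the coefficient of $\chi$ at $\nu$. Apply Cauchy–Schwarz at each $\nu$, and then Lemma S4 with $J=\varnothing$:
$$\|\chi\|_2^2\le D^{-r}\sum_a\big\|(q+N_-)^{r/2}\xi_a\big\|_2^2\le q^rD^{-r}\sum_a\|\xi_a\|_2^2+\sum_{m\ge1}(q+m)^r\frac{(2Q^2/L)^m}{m!}.$$
The last sum is $O(Q^2/D)$. Moreover,
$$\|\xi_a\|_2\le\|\langle a|\psi_Q\|_2+4qQ/\sqrt L,\qquad \sum_a\|\langle a|\psi_Q\|_2^2\le1.$$
Hence $\|\chi\|_2^2=O(D^{-r}+Q^2/D)=O(Q^2/D)$.

*The bound independent of memory.* Each term of a query raises at most one exponent and lowers at most one. Thus $\psi'$ is supported on $N_\pm\le Q$. By (ii), $Z\psi'$ is supported on $N_-\le2Q+q$. Lemma S5 gives $\|Z\psi'\|_2=O(Q^{r/2})$. Equation (S2) then bounds the mean fidelity by $O(Q^{2+r}/D)$.

*The bound in terms of memory.* If $8eSQ^2>L$, the bound $O(Q^2(S\log D)^r/D)$ is trivial. Otherwise, since $\psi'(z)$ is a unit vector, Lemma S6 gives
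$$\|Z\psi'\|_2^2\le\mathbb E\|Z(z)\|^2=O((S\log D)^r).$$
Substituting in Eq. (S2) completes the proof. ∎

## S3. Hard readouts: proof of Theorem 3

First let $j\ge2$. Take the sum case with $q=j$, and set
$$u=\frac{|*\rangle+s_1}{\sqrt2},\qquad W_0=j^{j/2}\sqrt D\sum_{a\in\mathcal A}|a\rangle\langle a|,\qquad W=2^{p/2}W_0\otimes|*\rangle\langle*|^{\otimes(p-j)}.$$
Then $F(u)=y\otimes|*\rangle^{\otimes(p-j)}$. An oracle for $u$ consists of a fixed rotation $|0\rangle\mapsto(|*\rangle+|0\rangle)/\sqrt2$ followed by $V_1$.

The coefficient $F_i$ is a sum of $\binom pi$ maps. Each is obtained from $W$ by filling all but $i$ slots with $u$, and has norm at most $\|W\|=2^{p/2}j^{j/2}\sqrt D$.

If $i<j$, some number $l\ge1$ of the first $j$ slots are filled. Fixing the indices in the other slots leaves at most $D^{l-1}$ completions in $\mathcal A$, each with squared amplitude at most $D^{-l}$. Different choices of the fixed indices give orthogonal outputs. The squared norm of this map is therefore at most
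$$2^pj^jD\cdot D^{l-1}D^{-l}=2^pj^j.$$

With $C_0=2^p(2p)^{p/2}$, we conclude that $\|F_i\|\le C_0$ for $i<j$ and $\|F_i\|\le C_0\sqrt D$ for every $i$. Choose $D=\lfloor(K_j/C_0)^2\rfloor$. For sufficiently large $C$, the instance fits in $d$ qubits, has $\|W\|\le K_j$, and satisfies Definition 1 for every $z$.

A successful algorithm outputs $y$ with fidelity at least $3/4$. Since $D$ is large, Proposition S3 excludes $Q\le1$. With $r=j-1$, it gives both
$$Q=\Omega\big(D^{1/(j+1)}\big)\qquad\text{and}\qquad Q=\Omega\big(\sqrt D\,(S\log D)^{-(j-1)/2}\big).$$

For $j=1$, use the same formula for $W$ with
$$u_\pm=\frac{|*\rangle+\cos\alpha|1\rangle\pm\sin\alpha|2\rangle}{\sqrt2},\qquad W_0=\frac1{\sqrt2}\Big(\frac{|1\rangle\langle1|}{\cos\alpha}+\frac{|2\rangle\langle2|}{\sin\alpha}\Big).$$
The matrix $W$ and all Taylor coefficients have norm $O(1/\alpha)$, so the requirements hold for some $\alpha=\Theta(1/K_1)$. The two predictions are orthogonal unit vectors, while the oracles can be chosen at distance $O(\alpha)$. After $Q$ queries the outputs are at distance $O(Q\alpha)$. They must be at distance at least $1/2$, so $Q=\Omega(K_1)$. ∎

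## S4. Hard trajectories: proof of Theorem 5

Take $q=1$ and write $z_j=e^{i\varphi_j}$. The family consists of all choices with $|\varphi_j|\le\theta$ for every $j$, with
$$H=-\frac1{\Delta t}\,|1\rangle\langle1|\otimes\sum_{j=1}^D\varphi_j|j\rangle\langle j|,\qquad \tilde s_k=\frac{|0\rangle s_\tau+|1\rangle s_k}{\sqrt2}.$$
These states form a trajectory of $H$, and $\|H\|\Delta t\le\theta$.

For $v=|0\rangle v_0+|1\rangle v_1$, define
$$G(v)=|0\rangle v_0+\sqrt{2D}\,|1\rangle(v_0\circ v_1),$$
where $\circ$ is the entrywise product. Its weight matrices have the stated norms. Since $\sqrt D\,s_\tau\circ s_k=s_{k+\tau}$, we have $G(\tilde s_k)=\tilde s_{k+\tau}$.

Every entry of $\tilde s_k$ has modulus at most $(2D)^{-1/2}$. The derivative of $G$ in a direction $h$ therefore has squared norm at most
$$\|h_0\|^2+(\|h_0\|+\|h_1\|)^2\le3\|h\|^2.$$
This proves the first claim.

For the second claim, we choose a distribution concentrated on the allowed energies. Put $g=\lceil\pi/\theta\rceil$, $c=\lceil\log(6gD)\rceil$ and $b=gc$. Let $\omega$ be the normalization of
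$$\omega_0(\varphi)=\Big(\frac1{2g+1}\sum_{l=-g}^ge^{il\varphi}\Big)^c.$$
For $\theta<|\varphi|\le\pi$, the expression in parentheses has modulus at most $\pi/((2g+1)\theta)\le1/2$. Since $\omega_0(0)=1$, Cauchy–Schwarz shows that $\omega_0$ has mean square at least $1/(2b+1)$. Consequently,
$$\Pr\big[\max_j|\varphi_j|>\theta\big]\le D(2b+1)4^{-c}\le3gD\,2^{-c}\le\tfrac12.$$
Also $b=O(\theta^{-1}\log(D/\theta))$, so the hypothesis gives $\tau>2b$.

An oracle for $\tilde s_k$ applies a Hadamard gate to the first qubit and then applies $V_\tau$ or $V_k$ according to its value. Since $\tau\le T$, this is one query of the form used in Sec. S2.

The last register of $\tilde s_{T+\tau}$ has fidelity at least $1/2$ with $s_{T+\tau}$. A successful algorithm therefore achieves fidelity at least $1/4$ with $s_{T+\tau}$ on the family, and mean fidelity at least $1/8$ under our distribution. The forecast case of Proposition S3, with $t=T+\tau$, gives
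$$Q^2\min\{Q,\,S\log D\}=\Omega(D).$$
This is the second claim. ∎
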